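# The Cost of Compressing Multi-Step Reasoning: A Sharp Law for Error Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error amplification factor of Li, Zhang, Duan and Zhang, which sums products of Jacobian norms over all paths through a chain of thought. They reduce this factor by shortening the chain. We ask: *Among all chains of a given length and accuracy, how small can the factor be?* We answer this for in-context linear regression with $n$ Gaussian examples in dimension $d$, where $d/n\to\alpha<1$. First, we determine the optimum over all smooth one-layer attention models, with any width, any activations and any fixed number of heads. Matching $m$ steps of optimal momentum with $T$ steps costs $\max\{1,\alpha^{m/2}e^{T\Lambda(m/T)}\}$, up to a fixed power of $T$, where $\Lambda$ is the rate function of the simple random walk. Second, this law has two thresholds. The shortest chain can have polynomial amplification exactly when $\alpha\le1/4$, and shortening gradient descent by any factor above four forces exponential amplification. Finally, a second attention layer removes the barrier. For every $\alpha$, it reaches the same accuracy in $m+O_\alpha(1)$ steps with amplification at most $2T^{3/2}$.

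## 1 Introduction

A reasoning model reads its own earlier outputs, so an error in one step can affect every later step. Li et al. [1] bound the resulting inference loss through an *error amplification factor*, built from the spectral norms of the step-to-step Jacobians. They show that this factor is controlled when a one-layer transformer runs gradient descent on in-context examples. They also propose length compression to lower it during fine-tuning.

Compression has two competing effects. A shorter chain has fewer Jacobians to multiply, but each step must do more work if the final accuracy is to stay fixed. Linear regression shows both extremes. Gradient descent has contractive steps and converges slowly. Momentum converges quickly, but its amplification factor can be exponential in the length.

Existing theory analyzes particular trained models [2–5] or bounds the error of a given chain [1, 6]. It does not say whether a better chain avoids this conflict. Such a chain could keep a wide scratchpad, attend to its whole history, or encode its state nonlinearly.

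We begin by computing the least amplification over all these choices (Theorem 3.1). The lower bound extracts from any one-layer model a polynomial whose growth in the complex plane is controlled by the amplification factor. The matching chain evaluates a Chebyshev polynomial by repeated convex combinations.

Next, we show that the barrier depends on depth (Theorem 3.4). With two attention layers per step, a model can combine nonexpansive updates so that it keeps the full momentum rate.

**Summary of contributions.** First, we determine the trade-off between length, accuracy and amplification, up to polynomial factors that are uniform in $\alpha$. Second, we locate its thresholds at $n=4d$ and at fourfold compression. Finally, we prove an exponential separation in amplification between one and two layers.

## 2 Preliminaries

Fix $\alpha\in(0,1)$ and let $n=\lceil d/\alpha\rceil$. The matrix $X\in\mathbb R^{d\times n}$ has independent $\mathcal N(0,1/n)$ entries. The target $\theta^\star\sim\mathcal N(0,I_d)$ is independent of $X$, and the labels are $y^{(0)}=X^\top\theta^\star$. The empirical spectral law of $S=XX^\top$ converges in probability to the Marchenko–Pastur law [7]
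$$d\nu=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\alpha\lambda}\,d\lambda\quad\text{on }[\lambda_-,\lambda_+],\qquad \lambda_\pm=(1\pm\sqrt\alpha)^2 .$$

Call $X$ *admissible* if its $d$ singular values lie in
$$\Sigma_d=[1-\sqrt\alpha-d^{-1/4},\ 1+\sqrt\alpha+d^{-1/4}].$$
This has probability at least $1-2e^{-\sqrt d/2}$ [8, Corollary 5.35], and we condition on it. Without a spectral restriction, even gradient descent has unbounded Jacobians.

A *one-layer chain* with $T$ steps and $H$ heads computes step $t$ from the history $\mathbf z=(y^{(0)},\dots,y^{(t-1)})$ by
$$Q=Q_t(\mathbf z)\in\mathbb R^{d\times H},\qquad A=A_t(\mathbf z,X^\top Q)\in\mathbb R^{n\times H},\qquad y^{(t)}=F_t(\mathbf z,X^\top Q,XA).\tag{1}$$
Here $Q$ holds the queries and $A$ the attention weights. The maps $Q_t,A_t,F_t$ are arbitrary $C^1$ functions. Intermediate steps may have any dimension, and $y^{(T)}\in\mathbb R^d$. This includes the multi-head transformer of [1] with any $C^1$ activations. It also allows softmax, positional encodings and a smooth output network. The inference loss is $L=\frac1d\mathbb E\|y^{(T)}-\theta^\star\|^2$.

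Let $J_i^{(t)}$ be the Jacobian of step (1) with respect to $y^{(i)}$, evaluated along the error-free chain. For $1\le i<t\le T$, let $a_{ti}$ be the supremum of $\|J_i^{(t)}\|$ over admissible $X$ and all $\theta^\star$. As in [1], define
$$\rho_i^{(i)}=1,\qquad \rho_i^{(t)}=\sum_{k=i}^{t-1}a_{tk}\,\rho_i^{(k)},\qquad \rho=\sum_{i=1}^{T-1}\rho_i^{(T)} .$$
The quantity $\rho$ is the error amplification factor.

One can make $\rho$ arbitrarily small by scaling up the intermediate steps, so a scale must be fixed. We call a chain *normalized* if $\theta^\star\mapsto y^{(t)}$ is $2$-Lipschitz for every $t\ge1$ and every admissible $X$. Convergent gradient descent with a constant step size has this property.

We measure accuracy against the levels
$$\ell_m=\Big(\sum_{k=0}^m\alpha^{-k}\Big)^{-1}.$$
This is the limiting loss after $m$ steps of the average-case optimal momentum method of Pedregosa and Scieur [9].

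**Problem statement.** Consider sequences, indexed by $d$, of normalized one-layer chains with $T$ steps, a bounded number of heads, and $\limsup_d L\le\ell_m$. We seek $\rho^\star(T,m)$, the infimum of $\liminf_d\rho$ over all such sequences.

**Notations.** Norms are Euclidean or spectral unless marked. We write $U_k$ for the Chebyshev polynomials of the second kind, with $U_{-1}=0$. We set
$$\tau=\tfrac12\log\tfrac1\alpha,\qquad w=w(\lambda)=\frac{1+\alpha-\lambda}{2\sqrt\alpha},\qquad w_0=w(0)=\cosh\tau .$$
For $x\in[0,1]$, the rate function of the simple random walk is
$$\Lambda(x)=\sup_{\eta\ge0}\,(x\eta-\log\cosh\eta)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$

## 3 Theoretical Analysis

We first state the law for one layer and derive its thresholds. We then turn to two layers.

### 3.1 Error Amplification under Length Compression

**Theorem 3.1.** *Let $\alpha\in(0,1)$, let $1\le m\le T$ be integers, and define*
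$$\Gamma(T,m)=\max\big\{1,\ \alpha^{m/2}e^{T\Lambda(m/T)}\big\}.$$
*Then*
$$\frac{\Gamma(T,m)}{144\,T^4}\ \le\ 1+\rho^\star(T,m)\ \le\ 9\,T^5\,\Gamma(T,m).$$
*The upper bound is achieved with at most $T$ linear heads. For $T<m$, we have $\rho^\star(T,m)=\infty$.*

The lower bound varies one singular value $\sqrt\lambda$ of $X$ in a direction that the chain has not queried. Eliminating the part of the state carried by the right singular vector leaves a Jacobian that is affine in $\lambda$. In a norm built from the path sums, this Jacobian is a contraction at $\lambda_-$ and $\lambda_+$. Its norm at a complex $\lambda$ is therefore at most
$$\omega(\lambda)=\frac{|\lambda-\lambda_-|+|\lambda_+-\lambda|}{\lambda_+-\lambda_-}.$$
Gaussian integration by parts shows that an accurate chain must have a substantial Chebyshev component of degree at least $m$. Comparing its growth with $\omega^T$ gives $\Gamma$. Appendices A.1–A.5 contain the full proof.

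Gradient descent with the optimal constant step size $1/(1+\alpha)$ contracts at rate $1/\cosh\tau$. To leading order in $m$, it reaches loss $\ell_m$ after $T_{\rm GD}=m\tau/\log\cosh\tau$ steps.

**Corollary 3.2.**

1. *We have $\Gamma(m,m)=\max\{1,(4\alpha)^{m/2}\}$. Hence $\rho^\star(m,m)$ is polynomially bounded in $m$ if and only if $\alpha\le1/4$.*
2. *If $c>4$ and $m\le T\le T_{\rm GD}/c$, then $\Gamma(T,m)\ge e^{(c/4-1)\tau m}$.*
3. *For each $c\in(0,4)$ and all $\alpha$ close enough to $1$, we have $\Gamma(T,m)=1$ whenever $T\ge T_{\rm GD}/c$.*

**Examples.** At $n=2d$, gradient descent takes about $5.88m$ steps. We have $\Gamma=1$ for all $T\ge1.57m$, whereas $\Gamma=2^{m/2}$ at $T=m$. The regime $n\gg d$ of [1, 2] lies on the side of the threshold where length and amplification do not conflict.

The heavy-ball update
$$\theta_{t+1}=\theta_t-S(\theta_t-\theta^\star)+\alpha(\theta_t-\theta_{t-1})$$
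has limiting Jacobian norms $2\sqrt\alpha$ and $\alpha$. Its path sums scale as $((1+\sqrt2)\sqrt\alpha)^T$. Theorem 3.1 lowers the constant $1+\sqrt2$ to $2$ and shows that no one-layer model lowers it further.

**Remark 3.3.** The theorem concerns $\rho$, which is an upper bound on sensitivity. For heavy-ball, the actual derivative of $\theta_{t+j}$ with respect to $\theta_t$ is $\alpha^{j/2}U_j(w(S))$, and this decays in $j$. So for $\alpha>1/4$ there are fast chains that tolerate errors, yet $\rho$ is exponential for every normalized one-layer chain that is as fast. In particular, a regularizer that keeps $\rho$ polynomial excludes any speed-up of gradient descent by a factor above four.

### 3.2 Error Amplification with Two Layers

A step of a *two-layer chain* first appends $(X^\top Q,XA)$ to its copy of the history and then applies a second update of the form (1). The loss, the normalization and $\rho$ are defined as before.

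**Theorem 3.4.** *For each $\alpha\in(0,1)$ there is an integer $C_\alpha\ge0$ with the following property. For every $m\ge1$, there are normalized two-layer chains with $T=m+C_\alpha$ steps and $O(T)$ linear heads such that $\lim_dL\le\ell_m$ and $\limsup_d\rho\le2T^{3/2}$.*

At this length, one layer needs $\rho\ge(4\alpha)^{m/2-o(m)}$ when $\alpha>1/4$. For $\alpha>16/27$, an exponential gap remains even if both models use the same total number of layers, because $\Gamma(2m,m)=(27\alpha/16)^{m/2}$. The proof of Theorem 3.4 is in Appendix A.7.

**Comparison with prior work.** The closest lower bound is due to Lessard and Seiler [10]. They show that no linear time-invariant method has a better certified rate than gradient descent for sector-bounded gradients. Theorem 3.1 covers nonlinear, time-varying methods on Gaussian data and gives the cost of every faster rate. The closest extremal problem is the constrained Chebyshev problem of Scieur et al. [11] and Barré et al. [12], which bounds monomial coefficients. Here the relevant coefficients turn out to be those in the Bernstein basis.

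## 4 Proposed Methods

We describe the two chains behind the upper bounds.

**(1) One layer: repeated convex combinations.** Let
$$p_m(\lambda)=\frac{U_m(w(\lambda))}{U_m(w_0)},\qquad q(\lambda)=\frac{1-p_m(\lambda)}{\lambda}.$$
The polynomial $p_m$ is the residual polynomial of [9]. Although $q$ has degree $m-1$, we expand it in the Bernstein basis of degree $T-1$:
$$q(\lambda)=\sum_{j=0}^{T-1}\beta_j\binom{T-1}{j}x^j(1-x)^{T-1-j},\qquad x=\frac{\lambda-\lambda_-}{\lambda_+-\lambda_-}.\tag{2}$$
The extra $T-m$ steps serve only to shrink the coefficients. Algorithm 1 evaluates (2) by de Casteljau's scheme [13], with $\bar S=(S-\lambda_-I)/(\lambda_+-\lambda_-)$.

> **Algorithm 1: Reasoning through Convex Combinations**
>
> **Input:** the examples $(X,y^{(0)})$ and the coefficients $\beta$ of (2).
>
> 1. Set $\theta_j^{(1)}=\beta_jXy^{(0)}$ for $0\le j\le T-1$.
> 2. For $t=2,\dots,T$, set $\theta_j^{(t)}=(I-\bar S)\theta_j^{(t-1)}+\bar S\theta_{j+1}^{(t-1)}$ for $0\le j\le T-t$.
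>
> **Output:** the steps $y^{(t)}=(\theta^{(t)}_j)_j/(\lambda_+\|\beta\|)$ for $t<T$, and the answer $y^{(T)}=\theta_0^{(T)}$.

**(2) Two layers: opposite rotations.** We use states $\xi=(\theta,r)\in\mathbb R^d\times\mathbb R^n$. A transformer can read and write $r$ through one-hot positional encodings. Put $\xi^\star=(\theta^\star,0)$ and
$$\Omega=\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix},\qquad Z_\pm=I+\frac{\Omega^2\pm\frac12\big((3+\alpha)\Omega+\Omega^3\big)}{1+\alpha}.\tag{3}$$
The updates $\xi\mapsto\xi^\star+Z_\pm(\xi-\xi^\star)$ can be computed from the data, since $\Omega(\xi-\xi^\star)=(Xr,\ y^{(0)}-X^\top\theta)$.

We run $T+1$ copies from $\xi=0$. Copy $j\in\{0,\dots,T\}$ uses $Z_+$ for $j$ steps and $Z_-$ for the rest. Each intermediate step emits all copies, divided by $2\sqrt{T+1}$. The last step emits the $\theta$-part of $\sum_j\gamma_j\xi_j$, where
$$\sum_{j=0}^T\gamma_je^{\mathrm i(2j-T)\phi}=\frac{U_T(w_0\cos\phi)}{U_T(w_0)}.\tag{4}$$

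## 5 Related Work

**Theory of multi-step reasoning.** Huang et al. [2] prove that chain-of-thought training teaches a linear transformer gradient descent. Takanami and Pehlevan [3, 4] derive phase diagrams for the error of trained linear attention over long chains. Cai and Cao [5] show that training can discover heavy-ball acceleration when $d/n\le1/10$. Zhang et al. [6] give tight error bounds in terms of prescribed Lipschitz constants. Our question is which constants are compatible with solving the task.

**Speed and robustness.** Mohammadi et al. [14] prove lower bounds on the noise amplification of momentum methods. Pasechnyuk-Vilensky and Takáč [15] find the least sensitive linear realizations of the Chebyshev polynomial. These works measure the actual response to errors, where different paths can cancel. The factor $\rho$ allows no such cancellation.

**Techniques.** The Gaussian conditioning in Lemma A.3 is Bolthausen's technique, in the form used by Bayati and Montanari [16]. Lower bounds on the accuracy of adaptive first-order methods appear in [17, 18], and we do not regard the case $T<m$ as new. What our reduction adds is that it preserves a bound on Jacobian path sums. The conditioning of the Bernstein basis is classical [13], and trade-offs between degree and coefficient size also appear in [19, 20]. The updates (3) are cubic variants of extragradient [21], suggested by the extremal polynomials of Freund and Ruscheweyh [22]. The weights (4) follow Dolph's Chebyshev window [23].

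## 6 Conclusion

We determined the least error amplification of a one-layer chain of thought for linear regression at every length and accuracy level $\ell_m$. Compression has polynomial cost up to an explicit threshold and exponential cost beyond it. A second layer removes the exponential cost at the momentum rate.

## A Complete Proofs

- **Appendix A.1** collects the polynomial estimates.
- **Appendices A.2–A.4** reduce a general chain to a polynomial and prove the lower bound.
- **Appendices A.5–A.7** prove the upper bound, Corollary 3.2 and Theorem 3.4.

**Notations.** Let $\mathcal C(B)$ be the set of real polynomials $p$ of degree at most $T$ with $p(0)=1$ and $|p(\lambda)|\le B\,\omega(\lambda)^T$ for all $\lambda\in\mathbb C$. This set is convex and compact. We take $d$ large throughout. In A.2–A.4, implied constants may depend on $\alpha,H,T,B$ and a fixed test polynomial. They do not depend on $d$, on the input, or on the maps in (1).

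### A.1 Polynomial Estimates

Every complex $\lambda$ can be written as
$$\lambda(z)=(1-\sqrt\alpha z)(1-\sqrt\alpha/z),\qquad |z|=e^{-\eta}\le1 .$$
Then $w=(z+1/z)/2$, $\lambda-\lambda_-=-\sqrt\alpha(1-z)^2/z$ and $\lambda_+-\lambda=\sqrt\alpha(1+z)^2/z$. Hence
$$\omega(\lambda)=\cosh\eta,\qquad U_k(w)=\frac{z^{-k}-z^{k+2}}{1-z^2},\qquad|U_k(w)|\le(k+1)e^{k\eta}.\tag{5}$$
Taking $z=\sqrt\alpha$ gives
$$U_k(w_0)=\alpha^{-k/2}(1+\alpha+\dots+\alpha^k).\tag{6}$$
By the AM–GM inequality, $U_k(w_0)>k+1$ for $k\ge1$.

**Lemma A.1.** *The polynomials $\pi_k=U_k(w)-\sqrt\alpha\,U_{k-1}(w)$ are orthonormal for $\nu$, and $\pi_k(0)=\alpha^{-k/2}$. If $p=\sum_kc_k\pi_k\in\mathcal C(B)$, then $|c_k|\le4Be^{-T\Lambda(k/T)}$ for $0\le k\le T$.*

*Proof.* For a real polynomial $p$, put
$$\tilde p(z)=\frac{1-z^2}{1-\sqrt\alpha z}\,p(\lambda(z)).$$
With $z=e^{\mathrm i\phi}$, we have $d\nu=\frac{2\sin^2\phi}{\pi\lambda}d\phi$ on $[0,\pi]$. So the mean of $|\tilde p|^2$ on the unit circle is $2\int p^2d\nu$. By (5),
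$$\tilde\pi_k(z)=z^{-k}-z^{k+1}\,\frac{z-\sqrt\alpha}{1-\sqrt\alpha z}.$$
The fraction is analytic in the closed disc and has modulus one on the circle. Thus the $\tilde\pi_k$ are orthogonal with mean square $2$. Evaluating at $z=\sqrt\alpha$ gives $\pi_k(0)$.

The formula also shows that $c_k$ is the coefficient of $z^{-k}$ in $\tilde p$. For $|z|\le1$,
$$|1-z|\le|1-\sqrt\alpha z|+(1-\sqrt\alpha)\le2|1-\sqrt\alpha z|,$$
so $|\tilde p(z)|\le4B\cosh^T\eta$. Cauchy's estimate gives $|c_k|\le4Be^{-k\eta}\cosh^T\eta$. Take the infimum over $\eta\ge0$. ∎

### A.2 The Response in One Hidden Direction

Fix a normalized one-layer chain with $9T^2(1+\rho)\le B$, and an input $(X,\theta^\star)$ with $X$ admissible. The run uses $2HT+1$ matrix–vector products: $X^\top\theta^\star$ and the columns of each $X^\top Q$ and $XA$. Call $X'$ *compatible* if it gives the same products on the same vectors. The run on $(X',\theta^\star)$ is then identical, so the maps in (1) are differentiated at the same points.

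Stack $y^{(0)},\dots,y^{(T)}$ into one vector, and let $\iota$ be the inclusion of block $0$. Stack the derivatives along the run as follows:

- $K$ collects the derivatives of the $Q_t$.
- $C$ and $M$ collect the derivatives of the $A_t$ in their two arguments.
- $G_1,G_2,G_3$ collect the derivatives of the $F_t$ in their three arguments.

Write $\hat Y=I_{HT}\otimes Y$. For compatible $X'$, the block matrix $(J_i^{(t)})_{0\le i<t\le T}$ equals
$$\mathbf J(X')=G_1+G_2\hat X'^\top K+G_3\hat X'(C+M\hat X'^\top K).\tag{7}$$
In the time index, $K,C,G_1$ are strictly lower triangular, and the other factors are block diagonal.

The derivative of the whole run with respect to $\theta^\star$ is $(I-\mathbf J(X'))^{-1}\iota X'^\top$. Let $P(X')$ be $I$ minus its last block. It has three properties.

- **(P1)** $P$ is a polynomial of degree at most $2T+1$ in the entries of $X'$.
- **(P2)** If $X'$ is admissible and compatible, then $P(X')=I-\partial y^{(T)}/\partial\theta^\star$, so $\|P(X')\|\le3$.
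- **(P3)** $\operatorname{rank}(P(X')-P(X''))\le(2HT+1)\operatorname{rank}(X'-X'')$.

For (P3), replace $X'$ by $X''$ in one product of the linearized computation at a time. Each resulting change factors through $X'-X''$ or its transpose.

**Lemma A.2.** *Let $u$ be a unit vector with $X_0^\top u=0$. Let $\mathcal V\subset\mathbb R^n$ be a subspace such that $X_0+suv^\top$ is admissible and compatible for all $s\in\Sigma_d$ and all unit $v\in\mathcal V$. Then $\mathcal V$ has a subspace $\mathcal V_0$ of codimension $O(1)$ with the following property. For each unit $v\in\mathcal V_0$, there is $p\in\mathcal C(B)$ such that*
$$u^\top P(X_0+suv^\top)\,u=p(s^2)\qquad\text{for all }s.$$

*Proof.* **(1) A norm from the path sums.** Enlarge the $a_{ti}$ slightly, so that all are positive and $\rho$ increases to some $\rho'\le\rho+1/2$. Define
$$a_{t0}=2+2\sum_{i=1}^{t-1}a_{ti},$$
and extend the path sums to $i=0$. Splitting paths at their first edge gives $\rho_i^{(T)}=\sum_{t>i}\rho_t^{(T)}a_{ti}$ for $i<T$. Therefore
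$$R:=\rho_0^{(T)}=2(1+\rho')+2\rho'\le4(1+\rho).$$
On stacked vectors, define the Hilbert norm
$$\|x\|_*^2=\sum_{t=0}^T\frac{\rho_t^{(T)}}{\rho_0^{(t)}}\|x_t\|^2 .$$
Then $\|\iota v\|_*=\sqrt R$ and $\|x_T\|\le\sqrt R\,\|x\|_*$.

**(2) Splitting the state.** Substitute $X'=X_0+suv^\top$ into (7). This gives $\mathbf J(s)=\mathbf J_c+s(\mathbf J_++\mathbf J_-)+s^2\mathbf J_2$, where $\mathbf J_c$ is (7) at $X_0$ and
$$\mathbf J_+=(G_2+G_3\hat X_0M)\hat v\,\hat u^\top K,\qquad \mathbf J_-=G_3\hat u\,\hat v^\top(C+M\hat X_0^\top K),\qquad \mathbf J_2=G_3\hat u\,(\hat v^\top M\hat v)\,\hat u^\top K .$$
All four matrices are strictly lower triangular in time.

Let $\mathcal H_e$ be the smallest $\mathbf J_c$-invariant subspace containing the range of $G_3\hat u$. It has dimension $O(1)$ and does not depend on $v$. Let $\mathcal H_o$ be the smallest $\mathbf J_c$-invariant subspace containing $\iota v$ and the range of $(G_2+G_3\hat X_0M)\hat v$. It is spanned by $O(1)$ vectors, each linear in $v$.

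Define $\mathcal V_0$ by the following conditions on $v\in\mathcal V$:

- $\hat v^\top(C+M\hat X_0^\top K)$ vanishes on $\mathcal H_e$.
- $\hat u^\top K$ and $x\mapsto u^\top x_T$ vanish on $\mathcal H_o$.
- $\mathcal H_o$ is orthogonal to $\mathcal H_e$ for $\|\cdot\|_*$.

These are $O(1)$ homogeneous linear equations. Fix a unit $v\in\mathcal V_0$. Then $\mathbf J_+$ maps $\mathcal H_e$ into $\mathcal H_o$, and $\mathbf J_2$ maps $\mathcal H_e$ into itself. Both vanish on $\mathcal H_o$. The map $\mathbf J_-$ sends $\mathcal H_o$ into $\mathcal H_e$ and vanishes on $\mathcal H_e$. So $\mathcal H=\mathcal H_e\oplus\mathcal H_o$ is invariant under $\mathbf J(s)$. Block $0$ of every $x\in\mathcal H$ is a multiple of $v$.

**(3) Contraction.** Let $D_t=\partial y^{(t)}/\partial\theta^\star$. The chain rule gives
$$D_tu=sJ_0^{(t)}v+\sum_{i=1}^{t-1}J_i^{(t)}D_iu .$$
Both $s=\pm\sqrt{\lambda_+}$ give admissible compatible matrices, since $-v\in\mathcal V$. At these values, $\|D_i\|\le2$ and $|s|\ge1$ imply $\|J_0^{(t)}v\|\le a_{t0}$. The vector $\mathbf J(s)\iota v=(\mathbf J_c+s\mathbf J_-)\iota v$ is affine in $s$. Hence the bound holds for all $|s|\le\sqrt{\lambda_+}$.

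For $s^2\in[\lambda_-,\lambda_+]$ and $x\in\mathcal H$, Cauchy–Schwarz now yields
$$\|(\mathbf J(s)x)_t\|^2\le\Big(\sum_{i<t}a_{ti}\|x_i\|\Big)^2\le\rho_0^{(t)}\sum_{i<t}a_{ti}\frac{\|x_i\|^2}{\rho_0^{(i)}} .$$
Multiply by $\rho_t^{(T)}/\rho_0^{(t)}$ and sum over $t$, as in Schur's test. We obtain
$$\|\mathbf J(s)x\|_*\le\|x\|_*.\tag{8}$$

**(4) Eliminating $\mathcal H_o$.** The matrix
$$\mathbf N(\lambda)=\mathbf J_c+\lambda\big(\mathbf J_2+\mathbf J_-(I-\mathbf J_c)^{-1}\mathbf J_+\big)$$
is strictly lower triangular and preserves $\mathcal H_e$. For $x\in\mathcal H_e$, put $x'=s(I-\mathbf J_c)^{-1}\mathbf J_+x\in\mathcal H_o$. Then
$$\mathbf J(s)(x+x')=\mathbf N(s^2)x+x'.$$
Apply (8) and cancel $\|x'\|_*^2$ by orthogonality. This shows that $\mathbf N(\lambda_\pm)$ are contractions on $\mathcal H_e$. Since
$$\mathbf N(\lambda)=\frac{\lambda_+-\lambda}{\lambda_+-\lambda_-}\mathbf N(\lambda_-)+\frac{\lambda-\lambda_-}{\lambda_+-\lambda_-}\mathbf N(\lambda_+),$$
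its norm on the complexification of $\mathcal H_e$ is at most $\omega(\lambda)$. The same interpolation gives $|\lambda|\le\lambda_+\omega(\lambda)$.

**(5) The polynomial.** The derivative $x=(D_tu)_t$ solves $x=\mathbf J(s)x+s\,\iota v$. It lies in $\mathcal H$, so write $x=x_e+x_o$. Eliminating $x_o$ gives
$$x_e=\mathbf N(s^2)x_e+s^2h,\qquad h=\sum_{j=0}^{T-1}\mathbf J_-\mathbf J_c^{\,j}\iota v\in\mathcal H_e .$$
By (8) at $s=\sqrt{\lambda_+}$ and orthogonality, $\mathbf J_c$ and $\sqrt{\lambda_+}\,\mathbf J_-$ have norm at most one on $\mathcal H_o$. Hence $\|h\|_*\le T\sqrt{R/\lambda_+}$. Block $0$ of $h$ is zero, so $\mathbf N(\lambda)^Th=0$. Therefore $u^\top Pu=p(s^2)$, where
$$p(\lambda)=1-\lambda\sum_{j=0}^{T-1}u^\top\big(\mathbf N(\lambda)^jh\big)_T .$$
This polynomial has degree at most $T$ and $p(0)=1$. Using $\omega\ge1$ and $\lambda_+\le4$,
$$|p(\lambda)|\le\big(1+\sqrt{\lambda_+}\,T^2R\big)\,\omega(\lambda)^T\le9T^2(1+\rho)\,\omega(\lambda)^T .\qquad∎$$

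### A.3 Averaging over Hidden Directions

**Lemma A.3.** *Let $g$ be a fixed real polynomial and let $P=I-\partial y^{(T)}/\partial\theta^\star$. For normalized one-layer chains with $9T^2(1+\rho)\le B$,*
$$\frac1d\,\mathbb E\operatorname{tr}\big(g(S)P\big)\ \ge\ \min_{p\in\mathcal C(B)}\int gp\,d\nu-o(1).$$

*Proof.* **(1) Rotating the unqueried part.** Let $E\subset\mathbb R^d$ be spanned by $\theta^\star$ and the columns of every $Q$ and $XA$ in the run. Let $E'\subset\mathbb R^n$ be spanned by $X^\top E$ and the columns of every $A$. Both have dimension $O(1)$. Draw independent Haar orthogonal maps $O$ and $O'$ that fix $E$ and $E'$ pointwise. Set $X^\circ=OXO'^\top$, which is compatible.

We claim that $(X^\circ,\theta^\star)$ has the law of $(X,\theta^\star)$. Reveal $\theta^\star$, then the products of the run in order, and then the products $X^\top(XA)$. These determine $E$ and $E'$. Each product is a linear observation of $X$ chosen from earlier observations. The conditional law of $X$ is therefore the isotropic Gaussian on the affine space of matrices with these products, conditioned on admissibility. The map $Y\mapsto OYO'^\top$ is a linear Frobenius isometry that preserves this affine space and admissibility. This proves the claim.

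Now fix $(X,\theta^\star)$. We will find $p\in\mathcal C(B)$ with
$$\mathbb E_{O,O'}\operatorname{tr}\big(g(X^\circ X^{\circ\top})P(X^\circ)\big)=\operatorname{tr}\big(g(S)p(S)\big)+O(\sqrt d).\tag{9}$$
This suffices. The coefficients of $p\in\mathcal C(B)$ are bounded, and each moment $\frac1d\operatorname{tr}S^k$ converges in mean to that of $\nu$.

**(2) Block-diagonal form.** Write $\Pi$ for orthogonal projections and $d'=\dim E^\perp$. We have $\Pi_EX\Pi_{E'^\perp}=0$. The Gram matrix of the block $\Pi_EX$ is a compression of $S$, so its $\dim E$ singular values lie in $\Sigma_d$. The Gram matrix of $\Pi_{E^\perp}X\Pi_{E'^\perp}$ differs from a compression of $S$ by rank $O(1)$. So all but $O(1)$ of its $d'$ singular values lie in $\Sigma_d$.

Replace the exceptional values by $1$, delete the block $\Pi_{E^\perp}X\Pi_{E'}$, and rotate by $(O,O')$. The result is
$$X(\mathbf s)=\Pi_EX+\sum_{j=1}^{d'}s_ju_jv_j^\top .$$
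Here $\mathbf s\in\Sigma_d^{d'}$ is fixed, $(u_j)$ is a Haar basis of $E^\perp$, and $(v_j)$ is an independent Haar frame in $E'^\perp$. Every matrix of this form is admissible and compatible.

The difference $X(\mathbf s)-X^\circ$ has rank $O(1)$. By (P2) and (P3), the left side of (9) equals
$$\sum_jg(s_j^2)\varphi_j(\mathbf s)+O(1),\qquad\varphi_j(\mathbf s)=\mathbb E\big[u_j^\top P(X(\mathbf s))u_j\big].$$
For the same reason, $\operatorname{tr}(g(S)p(S))=\sum_jg(s_j^2)p(s_j^2)+O(1)$, uniformly over $p\in\mathcal C(B)$.

**(3) One function for all directions.** Let $\mathbf s[s]$ be $\mathbf s$ with its first entry replaced by $s$. Put
$$\psi(s)=\varphi_1(\mathbf s[s]),\qquad\Delta_j(s)=\varphi_j(\mathbf s[s])-\varphi_j(\mathbf s).$$
The pairs $(u_j,v_j)$ are exchangeable, and entries $1$ and $j$ of $\mathbf s[s_j]$ are equal. Hence $\psi(s_j)-\varphi_j(\mathbf s)=\Delta_j(s_j)$.

For $s\in\Sigma_d$, (P2) and (P3) bound the nuclear norm of $P(X(\mathbf s[s]))-P(X(\mathbf s))$ by $6(2HT+1)$. So $\sum_j|\Delta_j(s)|=O(1)$. By (P1), we can interpolate each $\Delta_j$ at $2T+2$ fixed points of $[\sqrt{\lambda_-},\sqrt{\lambda_+}]$. This gives $\sum_j\max_{\Sigma_d}|\Delta_j|=O(1)$, and therefore
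$$\sum_j|\psi(s_j)-\varphi_j(\mathbf s)|=O(1).$$

**(4) Approximating $\psi$.** Condition on all $u_j$ and on $v_2,\dots,v_{d'}$. Then $v_1$ is uniform on the unit sphere of $\mathcal V=E'^\perp\cap\{v_2,\dots,v_{d'}\}^\perp$, which has dimension at least $n-d-O(1)$. Apply Lemma A.2 with $u=u_1$ and $X_0=X(\mathbf s[0])$. The angle $\vartheta$ between $v_1$ and $\mathcal V_0$ satisfies $\mathbb E\sin^2\vartheta=O(1/d)$.

Fix $s\in\Sigma_d$. On any great circle in $\mathcal V$, the function $v\mapsto u^\top P(X_0+suv^\top)u$ is a trigonometric polynomial of degree at most $2T+1$, bounded by $3$. By Bernstein's inequality, its derivative is at most $3(2T+1)$. Thus $s\mapsto u^\top P(X_0+suv_1^\top)u$ lies within $3(2T+1)\vartheta$ of the set
$$\{s\mapsto p(s^2):p\in\mathcal C(B)\},$$
in the supremum norm on $\Sigma_d$. This set is convex and compact. By Jensen's inequality, some $p\in\mathcal C(B)$ satisfies $\max_{\Sigma_d}|\psi(s)-p(s^2)|=O(d^{-1/2})$. Together with steps (2) and (3), this proves (9). ∎

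### A.4 Proof of the Lower Bound in Theorem 3.1

Take a sequence of chains as in the problem statement, and suppose that $\rho\le\bar\rho<\infty$ along a subsequence. Put $B=9T^2(1+\bar\rho)$ and
$$g=\sum_{k<m}\alpha^{-k/2}\pi_k,\qquad\text{so that}\qquad\int g^2d\nu=\frac1{\ell_{m-1}} .$$
For each admissible $X$, the map $\theta^\star\mapsto\theta^\star-y^{(T)}$ is $C^1$ and Lipschitz. Gaussian integration by parts and Cauchy–Schwarz give
$$\frac1d\mathbb E\operatorname{tr}(g(S)P)=\frac1d\mathbb E\big\langle g(S)\theta^\star,\ \theta^\star-y^{(T)}\big\rangle\le\sqrt{\frac{\ell_m}{\ell_{m-1}}}+o(1).$$
The last term in the sum defining $\ell_m$ is the largest, so $\ell_m/\ell_{m-1}\le m/(m+1)$. By Lemma A.3, some $p=\sum_kc_k\pi_k\in\mathcal C(B)$ satisfies
$$\sum_{k<m}c_k\alpha^{-k/2}=\int gp\,d\nu\le1-\frac1{2(m+1)} .$$
The full sum $\sum_kc_k\alpha^{-k/2}$ equals $p(0)=1$. Hence
$$\sum_{k=m}^Tc_k\alpha^{-k/2}\ge\frac1{2(m+1)}.\tag{10}$$
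This is impossible if $T<m$, so $\rho^\star=\infty$ in that case.

Now let $T\ge m$. We may assume $\Gamma>1$. The function $\Lambda(x)-\tau x$ is convex, vanishes at $0$, and is positive at $m/T$. It therefore increases on $[m/T,1]$. By Lemma A.1, each term in (10) is at most $4B/\Gamma$. So $4BT/\Gamma\ge1/(4T)$, which is $1+\bar\rho\ge\Gamma/(144T^4)$. ∎

### A.5 Proof of the Upper Bound in Theorem 3.1

**(1) Accuracy.** Algorithm 1 has the form (1). Its first step uses the attention weights $y^{(0)}$. Later steps use the queries $\theta_{j+1}^{(t-1)}-\theta_j^{(t-1)}$ and $A=X^\top Q$. By (2),
$$y^{(T)}=q(S)S\theta^\star=(I-p_m(S))\theta^\star .$$
Telescoping and (6) give $p_m=\ell_m\sum_{k\le m}\alpha^{-k/2}\pi_k$. Hence $L\to\int p_m^2d\nu=\ell_m$.

**(2) Jacobians.** On an eigenspace of $\bar S$ with eigenvalue $x$, the update combines two coordinate projections with weights $1-x$ and $x$. Its norm is at most $|1-x|+|x|\le1+o(1)$. The intermediate steps are therefore $(1+o(1))$-Lipschitz in $\theta^\star$. The last step is $2$-Lipschitz for large $d$, because $|p_m|\le(m+1)/U_m(w_0)<1$ on $[\lambda_-,\lambda_+]$. So the chain is normalized. Each step reads only its predecessor, which gives
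$$\rho\le(T-1)\lambda_+\|\beta\|+o(1).\tag{11}$$

**(3) Growth of $q$.** The generating function of the $U_k$ yields
$$U_m(w_0)-U_m(w)=2(w_0-w)\sum_{k<m}U_{m-1-k}(w_0)\,U_k(w).$$
Since $\lambda=2\sqrt\alpha(w_0-w)$, equation (6) shows that the coefficient of $U_k(w)$ in $q$ lies in $[0,\alpha^{k/2}]$. Put $\mu=\max\{1,\sqrt\alpha e^\eta\}$. By (5), $|q|\le m^2\mu^{m-1}$.

If $\alpha\le1/4$, then $\mu\le\cosh\eta$. If $\alpha\ge1/4$, then $\cosh\eta\le2\mu$, and the definition of $\Gamma$ gives $\mu^m\le\Gamma\cosh^T\eta$. In both cases,
$$|q(\lambda)|\le2m^2\,\Gamma\,\omega(\lambda)^{T-1}\qquad\text{for all }\lambda\in\mathbb C.$$

**(4) Coefficients.** Substitute $x=\chi/(1+\chi)$ in (2). Then $\omega=(1+|\chi|)/|1+\chi|$, so
$$\Big|\sum_j\beta_j\binom{T-1}j\chi^j\Big|\le2m^2\,\Gamma\,(1+|\chi|)^{T-1}.$$
By Cauchy's estimate, $|\beta_j|\Pr[\mathrm{Bin}(T-1,b)=j]\le2m^2\Gamma$ for every $b\in(0,1)$. Choose $b$ so that $j$ is a mode. The probability is then at least $1/T$, so $|\beta_j|\le2T^3\Gamma$. With (11), we obtain $1+\rho^\star\le1+8T^{9/2}\Gamma\le9T^5\Gamma$. ∎

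### A.6 Proof of Corollary 3.2

Part 1 follows from $\Lambda(1)=\log2$.

For part 2, take $\eta=c\tau/2$ in the definition of $\Lambda$. The function $\eta^{-2}\log\cosh\eta$ decreases, and $T\log\cosh\tau\le m\tau/c$. Hence
$$\log\Gamma\ge\Big(\frac c2-1\Big)m\tau-\frac{c^2}4\,T\log\cosh\tau\ge\Big(\frac c4-1\Big)m\tau .$$

For part 3, $\log\cosh\tau\le\tau^2/2$ gives $x=m/T\le c\tau/2$. Since $\Lambda(x)=\frac12x^2(1+O(x^2))$ and $c<4$, we have $\Lambda(x)\le\tau x$ once $\tau$ is small. ∎

### A.7 Proof of Theorem 3.4

**(1) Implementation.** Put $e=y^{(0)}-X^\top\theta$. For $k=1,2,3$, the vectors $\Omega^k(\xi-\xi^\star)$ are
$$(Xr,\ e),\qquad(Xe,\ -X^\top Xr),\qquad(-XX^\top Xr,\ -X^\top Xe).$$
The first layer uses the query $\theta$ and the attention weights $r$ and $e$. The second uses the queries $Xr$ and $Xe$ and the attention weights $X^\top Xr$. So two layers compute either update in (3), with two heads per copy.

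**(2) The updates are nonexpansive.** The matrix $\Omega$ is skew-symmetric. Its eigenvalues are $\mathrm i\sigma$, where $\sigma=0$ or $|\sigma|\in\Sigma_d$. The matrices $Z_\pm$ are normal, with corresponding eigenvalues $\zeta$ and $\bar\zeta$, where
$$\zeta=\frac{(1+\alpha-\lambda)+\frac{\mathrm i}2\sigma(3+\alpha-\lambda)}{1+\alpha},\qquad\lambda=\sigma^2 .$$
Substituting $1+\alpha-\lambda=2\sqrt\alpha\,w$ gives
$$\operatorname{Re}\zeta=\frac w{w_0},\qquad1-|\zeta|^2=\frac{\alpha\lambda}{(1+\alpha)^2}\,(1-w^2).\tag{12}$$
Thus $|\zeta|\le1$ for $\lambda\in\{0\}\cup[\lambda_-,\lambda_+]$, and $\|Z_\pm\|\le1+o(1)$.

Let $\delta=\alpha\lambda_+/(1+\alpha)^2$, which is less than $1$ since $\lambda_+<4$. On $[\lambda_-,\lambda_+]$, equation (12) gives $|\zeta|^2\ge1-\delta>0$ and
$$1-\frac{w^2}{|\zeta|^2}\ \ge\ |\zeta|^2-w^2\ \ge\ (1-\delta)(1-w^2)\ \ge\ 0.\tag{13}$$

**(3) Accuracy.** By (4), the $\gamma_j$ are real, $\gamma_j=\gamma_{T-j}$, and $\sum_j\gamma_j=1$. Replacing $\Omega$ by $-\Omega$ exchanges $Z_+$ and $Z_-$. Hence
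$$\sum_j\gamma_jZ_+^jZ_-^{T-j}=p(-\Omega^2)$$
for a real polynomial $p$. Since $-\Omega^2=S\oplus X^\top X$, we have $\theta^\star-y^{(T)}=p(S)\theta^\star$.

On $[\lambda_-,\lambda_+]$, taking $\phi=\arg\zeta$ in (4) gives
$$p(\lambda)=|\zeta|^T\,\frac{U_T(w/|\zeta|)}{U_T(w_0)} .$$
Use $U_T(x)^2\le1/(1-x^2)$ on $(-1,1)$, together with (6) and (13). We obtain
$$\lim_dL=\int p^2d\nu\le\frac{\alpha^T}{1-\delta}\int\frac{d\nu}{1-w^2}=\frac{2\alpha^T}{(1-\delta)(1-\alpha)} .$$
Since $\ell_m\ge(1-\alpha)\alpha^m$, it suffices to choose $C_\alpha$ with $\alpha^{C_\alpha}\le(1-\delta)(1-\alpha)^2/2$.

**(4) Amplification.** Each copy is $(2+o(1))$-Lipschitz in $\theta^\star$, so each scaled intermediate step is $(1+o(1))$-Lipschitz. By (13), $|p|\le(T+1)/U_T(w_0)<1$ on $[\lambda_-,\lambda_+]$. The last step is therefore $2$-Lipschitz for large $d$, and the chain is normalized.

The right side of (4) has modulus at most $1$, so Parseval's identity gives $\|\gamma\|\le1$. The intermediate Jacobians have norm at most $1+o(1)$. The last has norm at most $2\sqrt{T+1}+o(1)$. Therefore
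$$\limsup_d\rho\le2(T-1)\sqrt{T+1}\le2T^{3/2}.\qquad∎$$

## B Discussions

Our results take $d\to\infty$ with the length and the number of heads fixed. Some restriction on heads is necessary, since $d$ heads can read all of $X$ in one step. The lower bound covers smooth models that access the raw examples through (1). It does not cover discrete sampling or a nonlinear preprocessing of the columns of $X$. The constructions use step-dependent weights and a number of heads proportional to $T$. We have not shown that training finds them, and we report no experiments. The optimal exponent for a single head, and the full trade-off for two layers below the momentum length, remain open.
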